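\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hg}{\hat g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SplitGrad:\\ Exactly Optimal Rates Without Knowing the Distance to the Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the distance $D$ to a minimizer is known, $n$ subgradients of a $G$-Lipschitz convex function give error $GD/\sqrt{n+1}$, and this is optimal. When $D$ is known only up to a ratio $\rho$, the best previous guarantee is worse by a factor of order $\sqrt{\log\log(n\rho)}$. We show that no factor need be lost, not even a constant. Our first method, SplitGrad, stores three vectors and is told neither $D$, $G$ nor $n$. Uniformly over all problems, it attains $(1+o(1))D\sqrt{\sum_k\|g_k\|^2}/n$, the bound derived in the FlexGrad paper for a step size that knows both $D$ and the future gradients. The key step is to route gradients that correlate strongly with their running sum away from that sum. Two full-memory variants and a lower bound then determine the cost of not knowing $D$. It is additive, and up to logarithmic terms it equals $\min\{\log\rho,\sqrt n\}$ oracle calls.
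\end{abstract}

\section{Introduction}

The step size of a subgradient method should be proportional to the distance $D=\|x_0-x_*\|$, which is rarely available. This paper asks how much must be paid for not knowing it when subgradients are exact.

Our starting point is FlexGrad \citep{flexgrad}, whose iterates are $x_0-\gamma s$ with $s$ the sum of past gradients. Its authors single out the correlation between each new gradient and $s$ as the quantity that should control $\gamma$. They motivate their rule by showing that, if it could be evaluated in advance with the true $D$, it would give
\begin{equation}\label{eq:ideal}
f(\hat x_n)-f_*\le \frac{D\sqrt{\sum_{k=1}^n\|g_k\|^2}}{n}.
\end{equation}
The leading constant in \eqref{eq:ideal} is one, which cannot be improved. Their online guarantee replaces $D$ by $14\widehat D$ times an irregularity factor, where $\widehat D\ge D$ must be supplied by the user.

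We prove that \eqref{eq:ideal} can be attained online, up to a factor $1+o(1)$, with no upper bound on $D$. SplitGrad queries $x_k=y_k-\gamma_ks_k$, where $y_k$ is a movable anchor. The correlation
\[
c_k=\ip{g_k/\|g_k\|}{s_k}
\]
updates the step size, and it also decides where the gradient goes.
\begin{description}
\item[Weakly Correlated Gradients] If $c_k$ is below a threshold, the normalized gradient joins the sum $s_k$ and $x_k$ joins the output average, as in dual averaging.
\item[Strongly Correlated Gradients] Otherwise the gradient moves the anchor, and it is left out of both the sum and the average. This happens on a vanishing fraction of the steps.
\end{description}

We also determine the second-order term. Suppose that $D$ is only known to lie in $[1,\rho]$, and write the best possible error after $n$ oracle calls as $GD/\sqrt{n-H}$. Thus $H$ counts the calls lost to the uncertainty. We show that
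\begin{equation}\label{eq:main}
\min\Big\{\frac{\log\rho}{11\log(n+2)},\ \sqrt n\Big\}-4
\ \le\ H\ \le\
C\min\Big\{\log(2n\rho),\ \sqrt n\,\log\big(2n\log(e\rho)\big)\Big\},
\end{equation}
where $C$, here and below, denotes an absolute constant. In particular, the ratio to the optimal error with known $D$ tends to one whenever $\log\log\rho=o(\sqrt n)$.

After discussing earlier work in Section~\ref{sec:related}, we explain the splitting rule in Section~\ref{sec:motivation} and analyze it in Section~\ref{sec:theory}. Sections~\ref{sec:full} and~\ref{sec:lower} give the two sides of \eqref{eq:main}. The longer proofs are in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

With $D$ known, the minimax error after $n$ oracle calls is exactly $GD/\sqrt{n+1}$ \citep{drori2016}. The same error is attainable without $D$ if one knows the optimal value \citep{polyak1987} or has an exact line search \citep{drori2020}. We assume neither, and we count every oracle call.

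Coin-betting methods \citep{orabona2016} adapt to $D$ at the cost of the square root of a logarithm. Such a factor is unavoidable for regret bounds \citep{streeter2012}, so it cannot be removed by an online-to-batch conversion with uniform weights. \citet{cutkosky2018} and \citet{mechanic} use betting to learn a scalar multiplier for a given direction. Our step-size update follows their idea, and the splitting rule is what makes its cost negligible.

A second family maintains an increasing estimate of $D$. It includes D-Adaptation \citep{dadapt}, Prodigy \citep{prodigy} and DoG \citep{dog}, whose uniform guarantees carry logarithmic factors. D-Adaptation also has an $O(GD/\sqrt n)$ bound, which holds after a time that depends on the particular function. Our error terms depend on the function only through the ratio of $D$ to an initial length.

The closest result is the bisection method of \citet{carmon2022}, which loses a factor $O(\sqrt{\log\log(n\rho)})$. \citet{carmon2024} prove that an unbounded factor is necessary with stochastic gradients. In their Section~1.2 they record the bisection bound as the best known for exact subgradients, and note that they know of no general lower bound in that setting. Inequality~\eqref{eq:main} removes the factor and supplies such a lower bound.

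The full-memory variants combine several known tools. They use projections onto level sets \citep{lnn1995}, and a tilted exponentially weighted average over step sizes as in MetaGrad \citep{metagrad}, analyzed with the logarithmic inequality of \citet{prod}. The homogeneous coordinates resemble the conic lifting of \citet{conic}. \citet{bullins2026} also bound the best round instead of the sum over rounds, in order to beat online-to-batch rates in other geometries. Our lower bound builds on the resisting oracle of \citet{ny1983}.

\section{Motivation}\label{sec:motivation}

Throughout, $f:\R^p\to\R$ is convex with a minimizer $x_*$, and $g_k\in\partial f(x_k)$. Every method stops and returns $x_k$ if $g_k=0$. Otherwise we write
\[
\hg_k=\frac{g_k}{\|g_k\|},\qquad
\ell_k=\ip{\hg_k}{x_k-x_*}\ \ge\ \frac{f(x_k)-f_*}{\|g_k\|}\ \ge\ 0 .
\]

Consider first the iteration $x_k=x_0-\gamma_ks_k$ with $s_k=\sum_{i<k}\hg_i$. Since $\|s_{n+1}\|^2=n+2\sum_kc_k$, every $\gamma>0$ satisfies
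\begin{equation}\label{eq:motiv}
\sum_{k=1}^n\ell_k\le D\|s_{n+1}\|-\sum_{k=1}^n\gamma_kc_k
\le\frac{D^2}{2\gamma}+\frac{\gamma n}{2}+\sum_{k=1}^n(\gamma-\gamma_k)c_k .
\end{equation}
At $\gamma=D/\sqrt n$ the first two terms add up to the ideal value $D\sqrt n$. The last term is the regret of a one-dimensional learner that chooses $\gamma_k$, and it can be held to about $\gamma\sqrt{\sum_kc_k^2}$ times a logarithmic factor. In general $|c_k|$ can be of order $\sqrt k$. The regret is then as large as the main term, and the logarithm multiplies the rate.

It would therefore be enough to arrange that $\sum_kc_k^2$ is polynomially smaller than $n^2$. Suppose that a gradient enters the sum only when $c_k$ is below a threshold. As $\|s_k\|^2$ cannot become negative, this also limits the total size of the negative correlations. The positive correlations cannot exceed the negative ones by much, because they would make the step size grow exponentially.

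The rejected gradients must still be used, or the oracle could keep returning them. We apply them to the anchor. A large positive $c_k$ makes $\ip{\hg_k}{y_k-\gamma s_k}$ very sensitive to $\gamma$, and we show that the anchor step then gains a term proportional to $(\gamma-\gamma_k)^2c_k$. This pays for having used $\gamma_k$ in place of $\gamma$, for all $\gamma$ at once.

\section{Convergence Theory}\label{sec:theory}

Algorithm~\ref{alg:split} states the method. Its only input besides $x_0$ is a length $d_0$, which should be chosen small. It uses no function values, and the output can be kept as a running average.

\begin{algorithm}[h!]
\caption{SplitGrad}\label{alg:split}
\begin{flushleft}
\textbf{Input:} $x_0\in\R^p$, $d_0>0$\\
$y_1=x_0$, \ $s_1=0$, \ $W_1=d_0$\\
\textbf{for} $k=1$ \textbf{to} $n$ \textbf{do}\\
\quad $m_k=4k^{6/7}$, \ $\gamma_k=W_k/m_k$, \ $x_k=y_k-\gamma_ks_k$\\
\quad $g_k\in\partial f(x_k)$, \ $c_k=\ip{\hg_k}{s_k}$\\
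\quad $W_{k+1}=\max\{d_0,\ W_k+\gamma_kc_k\}$\\
\quad \textbf{if} $c_k\le k^{1/7}$ \textbf{then} $s_{k+1}=s_k+\hg_k$, \ $y_{k+1}=y_k$ \hfill(sum step)\\
\quad \textbf{else} $s_{k+1}=s_k$, \ $y_{k+1}=y_k-\gamma_k\hg_k$ \hfill(anchor step)\\
\textbf{end for}\\
Return $\displaystyle\hat x_n=\sum_{k\in S_n}\frac{x_k}{\|g_k\|}\Big/\sum_{k\in S_n}\frac1{\|g_k\|}$, where $S_n$ is the set of sum steps
\end{flushleft}
\end{algorithm}

\begin{theorem}\label{thm:split}
Let $L_n=\log\big(3n(1+D/d_0)\big)$ and $\delta_n=46L_nn^{-1/7}$. For every $n\ge1$, Algorithm~\ref{alg:split} satisfies
\[
\sum_{k\in S_n}\ell_k\le D\sqrt{(1+\delta_n)n}+\tfrac32d_0n^{2/7},
\qquad |S_n|\ge(1-0.4\delta_n)n .
\]
If $\delta_n\le1$, then
\[
f(\hat x_n)-f_*\le\Big((1+3\delta_n)D+4d_0n^{-3/14}\Big)\frac{\sqrt{\sum_{k=1}^n\|g_k\|^2}}{n}.
\]
\end{theorem}

No Lipschitz assumption is made, and the dimension does not appear. The proof rests on the following extension of \eqref{eq:motiv}, in which $A_n$ denotes the set of anchor steps up to time $n$.

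\begin{lemma}\label{lem:key}
For every $n\ge1$ and every $\gamma>0$, Algorithm~\ref{alg:split} satisfies
\[
\sum_{k\in S_n}\ell_k\le\frac{D^2}{2\gamma}+\frac\gamma2\big(n+|A_n|\big)+\sum_{k=1}^n(\gamma-\gamma_k)c_k .
\]
\end{lemma}

The left side counts only sum steps, while the last term on the right counts all steps. So an anchor step costs no more than one additional iteration, and it still informs the choice of step size.

\begin{remark}
The set $S_n$ depends on the observed gradients. This is harmless for an exact oracle, where each $\ell_k$ bounds the error at $x_k$. It would bias a stochastic oracle, which is why Theorem~\ref{thm:split} is consistent with the lower bounds of \citet{streeter2012} and \citet{carmon2024}.
\end{remark}

\section{Full-Memory Variants}\label{sec:full}

Keeping all past subgradients reduces the overhead from a power of $n$ to a logarithm. In this section and its proofs we translate the problem so that $x_0=0$. Define the \emph{margin} of a point $u$ by
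\[
\mu_n(u)=\min_{k\le n}\ip{\hg_k}{x_k-u}.
\]
If $f$ is $G$-Lipschitz, the best query has error at most $G\mu_n(x_*)$. We will bound the margin of every point $u$.

For $\omega\ge0$ let
\[
\Psi_k(\omega)=\min\big\{\|w\|^2:\ \ip{\hg_i}{\omega x_i-w}\ge1\ \text{ for all } i\le k\big\},
\]
and let $w_k(\omega)$ be the minimizer. The value is $+\infty$ if the constraints are infeasible. Each $\omega$ is a guess for the inverse margin: taking $w=\omega u$ shows that
\begin{equation}\label{eq:compare}
\Psi_n(\omega)\le\omega^2\|u\|^2\qquad\text{whenever }\mu_n(u)>0\text{ and }\omega\ge1/\mu_n(u).
\end{equation}
Our aim is to raise $\Psi_k(\omega)$ by about one per query for all $\omega$ simultaneously.

\begin{lemma}\label{lem:progress}
Suppose $\Psi_k(\omega)<\infty$, and put $X(\omega)=\ip{\hg_{k+1}}{\omega x_{k+1}-w_k(\omega)}$. Then
\[
\Psi_{k+1}(\omega)\ge\Psi_k(\omega)+\big(1-X(\omega)\big)_+^2 .
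\]
\end{lemma}
\begin{proof}
Let $w$ satisfy the first $k+1$ constraints. Since $w_k(\omega)$ is the point of least norm in a convex set containing $w$, we have $\|w\|^2\ge\Psi_k(\omega)+\|w-w_k(\omega)\|^2$. The new constraint gives $\ip{\hg_{k+1}}{w_k(\omega)-w}\ge1-X(\omega)$, and $\hg_{k+1}$ is a unit vector.
\end{proof}

Querying $w_k(\omega)/\omega$ would make $X(\omega)=0$ for one guess. Algorithm~\ref{alg:full} instead makes $X$ vanish on average, under a distribution that favors the guesses with the least progress.

\begin{algorithm}[h!]
\caption{Full-memory variant}\label{alg:full}
\begin{flushleft}
\textbf{Input:} $d_0>0$. Set $\kappa=2^{-15}$\\
\textbf{for} $k=0$ \textbf{to} $n-1$ \textbf{do}\\
\quad If $\Psi_k\equiv+\infty$, stop\\
\quad Let $P_k$ have density proportional to $\exp\big(-\kappa(\Psi_k(\omega)+d_0^2\omega^2)\big)$ on $[0,\infty)$\\
\quad $x_{k+1}=\E_{P_k}[w_k(\omega)]\,/\,\E_{P_k}[\omega]$, \ $g_{k+1}\in\partial f(x_{k+1})$\\
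\textbf{end for}\\
Return the query with the smallest function value
\end{flushleft}
\end{algorithm}

\begin{theorem}\label{thm:full}
Let $u\in\R^p$ and $R=\sqrt{\|u\|^2+d_0^2}$. For every $n$ such that the expression under the root is positive, Algorithm~\ref{alg:full} satisfies
\[
\mu_n(u)\le\frac{R}{\sqrt{n-C\log(2nR/d_0)}} .
\]
\end{theorem}

This method also needs neither $G$ nor the horizon. Its analysis shows that each query multiplies the normalizing constant of $P_k$ by at most $e^{-\kappa}$, with no error term. That fact comes from the next inequality.

\begin{lemma}\label{lem:scalar}
Let $V$ be continuous and convex on a closed half-line, with $e^{-V}$ integrable and with minimizer $\omega_*$. Let $\omega$ have density proportional to $e^{-V}$, and let $\kappa=2^{-15}$. Suppose that $X(\omega)=\alpha\omega+Y(\omega)$ has mean zero, where $\alpha\in\R$ and
\[
\kappa\big(Y(\omega)-Y(a)\big)^2\le V(\omega)-V(a)\qquad\text{whenever $a$ lies between $\omega_*$ and $\omega$.}
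\]
Then $\E\exp\big(-\kappa(1-X)_+^2\big)\le e^{-\kappa}$.
\end{lemma}

When $\log\rho$ exceeds $\sqrt n$, it is better to give up a small amount of progress at each step in return for a faster search over scales. Algorithm~\ref{alg:trim} does so by ignoring the largest values of $\omega$. An atom may be split when mass is removed.

\begin{algorithm}[h!]
\caption{Trimmed full-memory variant}\label{alg:trim}
\begin{flushleft}
\textbf{Input:} $n$, $\rho\ge1$. Set $\kappa=1/(12\sqrt n)$\\
$\Omega=\big\{\rho^{-1}(1+1/n)^j:\ j=0,1,\dots,\lceil2n\log(\rho\sqrt n)\rceil\big\}$\\
\textbf{for} $k=0$ \textbf{to} $n-1$ \textbf{do}\\
\quad If $\Psi_k>n$ on all of $\Omega$, stop\\
\quad Let $P_k$ be the distribution on $\Omega$ proportional to $e^{-\kappa\Psi_k(\omega)}\mathbf 1\{\Psi_k(\omega)\le n\}$\\
\quad Form $P_k'$ by removing mass $\kappa$ from the largest values of $\omega$ and renormalizing\\
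\quad $x_{k+1}=\E_{P_k'}[w_k(\omega)]\,/\,\E_{P_k'}[\omega]$, \ $g_{k+1}\in\partial f(x_{k+1})$\\
\textbf{end for}\\
Return the query with the smallest function value
\end{flushleft}
\end{algorithm}

\begin{theorem}\label{thm:trim}
If $\|u\|\le\rho$ and the expression under the root is positive, Algorithm~\ref{alg:trim} satisfies
\[
\mu_n(u)\le\frac{\max\{1,\|u\|\}}{\sqrt{n-C\sqrt n\,\log(2n\log(e\rho))}} .
\]
\end{theorem}

In both theorems, if the method stops early, the margin is taken over the queries that were made.

\begin{remark}
Function values can be avoided. Suppose that $\mu_n(u)\le\varepsilon\max\{1,\|u\|\}$ whenever $\|u\|\le\rho$. By the minimax theorem there is a probability vector $\lambda$, determined by the queries and subgradients, such that $\sum_k\lambda_k\ip{\hg_k}{x_k-u}\le\varepsilon\max\{1,\|u\|\}$ for all these $u$. If $\|x_*\|\le\rho$, the average of the queries with weights proportional to $\lambda_k/\|g_k\|$ then has error at most $G\varepsilon\max\{1,\|x_*\|\}$.
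\end{remark}

\section{Lower Bound}\label{sec:lower}

The additive overhead cannot be avoided, even by a method that sees function values and knows $G$, $n$ and $\rho$.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $\rho\ge1$ and
\[
q=\Big\lfloor\min\Big\{\sqrt n,\ \frac{\log\rho}{11\log(n+2)}\Big\}\Big\rfloor .
\]
Consider any deterministic method on $\R^{2n+3}$ that makes $n$ value-and-subgradient queries and returns $\hat x$. There are $D\in[1,\rho]$, a $1$-Lipschitz convex function $f$ with a minimizer of norm at most $D$, and a choice of subgradients, such that
\[
f(\hat x)-f_*\ge\frac{D}{\sqrt{n+3-q}} .
\]
\end{theorem}

The adversary keeps a current scale. A query far beyond that scale receives an answer that says nothing about it. Any other query receives no new information, after which the adversary moves to a larger scale. One of the two kinds of waste must reach $q$ within $q^2$ queries.

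To combine the bounds, let $\varepsilon(n,\rho)$ be the infimum of all $\varepsilon$ for which some deterministic $n$-query method guarantees
\[
f(\hat x)-f_*\le\varepsilon\,G\max\{1,\|x_0-x_*\|\}
\]
in every dimension, for every $G$-Lipschitz convex $f$ and every minimizer with $\|x_0-x_*\|\le\rho$.

\begin{corollary}
The quantity $H=n-\varepsilon(n,\rho)^{-2}$ satisfies \eqref{eq:main}. Hence $\varepsilon(n,\rho)\sqrt n\to1$ as $n\to\infty$, provided that $\log\log(e\rho)=o(\sqrt n)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives $H\ge q-3$. Theorem~\ref{thm:full} with $d_0=n^{-1/2}$ has $R^2\le(1+1/n)\max\{1,\|u\|\}^2$, so it gives $H\le C\log(2n\rho)$. Theorem~\ref{thm:trim} gives the other upper bound. If either theorem is vacuous, its bound on $H$ follows from $H\le n$.
\end{proof}

\section{Conclusion}

With exact subgradients, an unknown distance to the solution does not affect the leading term of the optimal error. The bound that motivated FlexGrad is attainable online, using the same gradient-to-sum correlation, once that correlation also decides which gradients are summed. The remaining cost is an additive number of oracle calls, which \eqref{eq:main} determines up to logarithmic terms.

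These results are theoretical, and we report no experiments. The constants and exponents in Theorem~\ref{thm:split} are not optimized, so its final bound applies only for very large $n$. The full-memory variants economize on oracle calls and not on arithmetic. The lower bound covers deterministic methods only. We leave open the logarithmic gaps in \eqref{eq:main}, the regime in which $\log\log\rho$ exceeds $\sqrt n$, and whether a constant number of stored vectors can achieve logarithmic overhead.

\appendix
\section{Proofs}\label{app}

We write $c^-=\max\{-c,0\}$, and we use the inequality $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. Two further elementary facts are collected first.

\begin{lemma}\label{lem:elem}
\emph{(i)} Let $a_i\ge0$ satisfy $\sum_{i\le k}a_i\le Bk^r$ for all $k\le n$, and let $0\le t<r$. Then
\[
\sum_{k\le n}a_kk^{-t}\le\frac r{r-t}\,Bn^{r-t}.
\]
\emph{(ii)} If $0<\kappa\le1/4$ and $x\ge-1/(4\kappa)$, then $e^{-\kappa(1-x)_+^2}\le e^{-\kappa}(1+2\kappa x)$.
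\end{lemma}
\begin{proof}
(i) Summation by parts bounds the sum by $B\sum_k(k^r-(k-1)^r)k^{-t}$, which is at most $B\int_0^nrv^{r-1-t}\,dv$.

(ii) For $x\le1$ we have $\kappa-\kappa(1-x)^2=2\kappa x-\kappa x^2\le2\kappa x-(2\kappa x)^2\le\log(1+2\kappa x)$. For $x>1$ the left side of (ii) is constant and the right side increases.
\end{proof}

\subsection{SplitGrad}

The key lemma follows by tracking the point that the method would query if its step size were $\gamma$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $z_k=y_k-\gamma s_k$ and $\Delta_k=\|z_{k+1}-x_*\|^2-\|z_k-x_*\|^2$. Then $z_1=x_0$, and
\[
\ip{\hg_k}{z_k-x_*}=\ell_k-(\gamma-\gamma_k)c_k .
\]
On a sum step, $z_{k+1}=z_k-\gamma\hg_k$, so
\[
\Delta_k=-2\gamma\ell_k+2\gamma(\gamma-\gamma_k)c_k+\gamma^2 .
\]
On an anchor step, $z_{k+1}=z_k-\gamma_k\hg_k$. Since $\ell_k\ge0$,
\begin{align*}
\Delta_k&\le2\gamma_k(\gamma-\gamma_k)c_k+\gamma_k^2\\
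&=2\gamma(\gamma-\gamma_k)c_k-2(\gamma-\gamma_k)^2c_k+\gamma_k^2
\ \le\ 2\gamma(\gamma-\gamma_k)c_k+2\gamma^2 .
\end{align*}
The last step uses $c_k>1$ and $\gamma_k^2\le2\gamma^2+2(\gamma-\gamma_k)^2$. Now sum over $k$, use $\sum_k\Delta_k\ge-D^2$, and divide by $2\gamma$.
\end{proof}

It remains to control the correlations. Let $\Gamma_k=\sum_{i\le k}c_i$.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
\emph{Step 1: negative correlations.} Only sum steps change $s$, so
\begin{equation}\label{eq:snorm}
0\le\|s_{k+1}\|^2=|S_k|+2\sum_{i\in S_k}c_i\le3k^{8/7}.
\end{equation}
Every step with $c_i<0$ is a sum step, and the positive terms of the last sum total at most $k^{8/7}$. Using also $|c_k|\le\|s_k\|$, we obtain
\begin{equation}\label{eq:cbounds}
\sum_{i\le k}c_i^-\le\tfrac32k^{8/7},\qquad |c_k|\le2k^{4/7},\qquad\frac{|c_k|}{m_k}\le\tfrac12k^{-2/7}.
\end{equation}

\emph{Step 2: an upper bound on $W$.} Write $W_{k+1}=W_k(1+c_k/m_k)+\iota_k$ with $\iota_k\ge0$. Since $W_k\ge d_0$, we have $\iota_k\le d_0c_k^-/m_k$. Lemma~\ref{lem:elem}(i) and \eqref{eq:cbounds} give $\sum_{k\le n}\iota_k\le\frac32d_0n^{2/7}$. Hence
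\[
-\sum_{k\le n}\gamma_kc_k\le d_0-W_{n+1}+\tfrac32d_0n^{2/7}.
\]
Insert this in Lemma~\ref{lem:key}. The quantity $n+|A_n|+2\Gamma_n$ is nonnegative by \eqref{eq:snorm}, because $c_k>0$ on anchor steps. Taking the infimum over $\gamma$ yields
\begin{equation}\label{eq:master}
\sum_{k\in S_n}\ell_k+W_{n+1}-d_0\le D\sqrt{n+|A_n|+2\Gamma_n}+\tfrac32d_0n^{2/7}.
\end{equation}
By \eqref{eq:cbounds}, the expression under the root is at most $6n^2$. As $\ell_k\ge0$, it follows that $W_{n+1}\le3n(D+d_0)$. This holds for every $n$. Fixing $n$ and writing $L=L_n\ge1$, we conclude that
\[
0\le\lambda_k:=\log(W_k/d_0)\le L\qquad(k\le n+1).
\]

\emph{Step 3: the total correlation.} We have $\lambda_{i+1}-\lambda_i\ge\log(1+c_i/m_i)\ge c_i/m_i-c_i^2/m_i^2$. Multiply by $m_i$ and sum by parts. Since $m_i$ increases and $\lambda_i\ge0$, for $k\le n$ this gives
\begin{equation}\label{eq:prod}
\sum_{i\le k}\Big(c_i-\frac{c_i^2}{m_i}\Big)\le m_k\lambda_{k+1}\le4Lk^{6/7}.
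\end{equation}
Each summand is at least $c_i-|c_i|/2=|c_i|/2-2c_i^-$. Therefore
\[
\sum_{i\le k}|c_i|\le8Lk^{6/7}+6k^{8/7}\le14Lk^{8/7}.
\]
By \eqref{eq:cbounds} and Lemma~\ref{lem:elem}(i),
\[
\sum_{i\le k}\frac{c_i^2}{m_i}\le\frac12\sum_{i\le k}|c_i|\,i^{-2/7}\le10Lk^{6/7}.
\]
Substituting in \eqref{eq:prod} shows that $\Gamma_k\le14Lk^{6/7}$.

\emph{Step 4: the number of anchor steps.} By \eqref{eq:snorm}, for $k\le n$,
\[
\sum_{i\in A_k}i^{1/7}\le\sum_{i\in A_k}c_i=\Gamma_k-\sum_{i\in S_k}c_i\le\Gamma_k+\frac k2\le15Lk .
\]
Lemma~\ref{lem:elem}(i) gives $|A_n|\le18Ln^{6/7}\le0.4\delta_nn$. Thus $|A_n|+2\Gamma_n\le\delta_nn$. Together with \eqref{eq:master} and $W_{n+1}\ge d_0$, this proves the first two claims.

\emph{Step 5: the output.} Step $1$ is a sum step, so $S_n$ is nonempty. By Jensen's inequality, and because the harmonic mean is at most the quadratic mean,
\[
f(\hat x_n)-f_*\le\frac{\sum_{k\in S_n}\ell_k}{\sum_{k\in S_n}1/\|g_k\|}
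\le\frac{\sum_{k\in S_n}\ell_k}{|S_n|^{3/2}}\sqrt{\sum_{k=1}^n\|g_k\|^2}.
\]
For $\delta\in[0,1]$, convexity gives $(1-0.4\delta)^{-3/2}\le1+1.2\delta$, and $(1+\delta/2)(1+1.2\delta)\le1+3\delta$. The last claim follows.
\end{proof}

\subsection{Full-Memory Variants}

Lemma~\ref{lem:elem}(ii) would prove the scalar inequality at once if $X$ were bounded below by $-1/(4\kappa)$. Log-concavity lets us handle the remaining values.

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Normalize $V(\omega_*)=0$, set $V=+\infty$ outside its domain, and put $\sigma=\int e^{-V}$. The density of $\omega$ is at most $1/\sigma$. Let $\beta=|\alpha|\sigma$ and $b=\beta+\kappa^{-1/2}$.

For $t\ge\omega_*$ and $v\ge0$, convexity gives $V(t+v)\ge V(t)+V(\omega_*+v)$. Thus $\int_t^\infty e^{-V}\le\sigma e^{-V(t)}$, so the hazard rate to the right of $\omega_*$ is at least $1/\sigma$. For $a\ge\omega_*$ this implies the first two of the bounds
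\begin{equation}\label{eq:lc}
\E[\omega-a\mid\omega\ge a]\le\sigma,\quad
\E[(\omega-a)^2\mid\omega\ge a]\le2\sigma^2,\quad
\E[V(\omega)-V(a)\mid\omega\ge a]\le1 .
\end{equation}
The third follows from $V(\omega)-V(a)\le(\omega-a)V'(\omega)$ and integration by parts. The symmetric bounds hold to the left of $\omega_*$.

For $a$ between $\omega_*$ and $\omega$, the hypothesis gives
\[
|X(\omega)-X(a)|\le|\alpha|\,|\omega-a|+\sqrt{(V(\omega)-V(a))/\kappa}.
\]
In particular $X$ is continuous. The right side increases as $\omega$ moves away from $\omega_*$, and by \eqref{eq:lc} its conditional mean beyond $a$ is at most $b$. Hence
\begin{equation}\label{eq:overshoot}
\E\big[\,|X(\omega)-X(a)|\ \big|\ \omega\in I\big]\le b
\end{equation}
for every interval $I$ of positive probability that starts at $a$ and extends away from $\omega_*$. Taking $a=\omega_*$ on each side and using $\E X=0$ gives $|X(\omega_*)|\le b$.

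\emph{Case 1: $\beta\le20\kappa^{-1/2}$.} Put $M=1/(4\kappa)=8192$. Then $b\le21\kappa^{-1/2}\le M/2$. The relatively open set $\{X<-M\}$ does not contain $\omega_*$, and $X=-M$ at the endpoint of each component that is nearer to $\omega_*$. Applying \eqref{eq:overshoot} to each component gives
\[
\E(-X-M)_+\le\frac M2\Pr(X<-M).
\]
For all real $x$,
\[
e^{\kappa}e^{-\kappa(1-x)_+^2}\le1+2\kappa x+2\kappa(-x-M)_+-\tfrac14\mathbf 1\{x<-M\}.
\]
For $x\ge-M$ this is Lemma~\ref{lem:elem}(ii). For $x<-M$ the right side equals $1/4$, and the left side is at most $e^{-\kappa M^2}<1/4$. Taking expectations and using $\kappa M=1/4$ proves the claim.

\emph{Case 2: $\beta>20\kappa^{-1/2}$.} The density bound implies $\E|\omega-t|\ge\sigma/4$ for every $t$. By \eqref{eq:lc}, $\E(Y-Y(\omega_*))^2\le1/\kappa$. Therefore
\[
\E X^-=\tfrac12\E|X|\ge\tfrac12\Big(\frac\beta4-\kappa^{-1/2}\Big)\ge\frac\beta{10},
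\qquad
\E X^2\le\E\big(X-X(\omega_*)\big)^2\le4\beta^2+\frac2\kappa\le5\beta^2 .
\]
The Paley--Zygmund inequality gives $\Pr(X\le-\beta/20)\ge1/2000$. On this event $\kappa(1-X)_+^2\ge1$. Hence $\E e^{-\kappa(1-X)_+^2}\le1-1/4000\le e^{-\kappa}$.
\end{proof}

To apply the lemma, we check that $w_k(\omega)$ varies slowly compared with $\Psi_k(\omega)+d_0^2\omega^2$.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $K_k$ be the polyhedron of pairs $(w,\omega)$, $\omega\ge0$, that satisfy the constraints defining $\Psi_k$. If $K_k$ is empty, then no point has positive margin by \eqref{eq:compare}, and there is nothing to prove.

Otherwise the domain of $\Psi_k$ is a closed half-line. Indeed, it is the projection of a polyhedron, it is preserved by multiplication by any $t\ge1$, and if it contains $0$ then scaling $w$ shows that it contains every $\omega\ge0$. On this half-line $\Psi_k$ is convex and lower semicontinuous, hence continuous.

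Put $V(\omega)=\kappa(\Psi_k(\omega)+d_0^2\omega^2)$, with minimizer $\omega_*$, and put $Z_k=\int_0^\infty e^{-V}$. Suppose that $\omega_*\le a\le\omega$. Since $V$ is nondecreasing on $[a,\infty)$, the pair $(w_k(a),a)$ minimizes $\|w\|^2+d_0^2t^2$ over the convex set $\{(w,t)\in K_k:t\ge a\}$. This set contains $(w_k(\omega),\omega)$, so
\[
\kappa\|w_k(\omega)-w_k(a)\|^2\le V(\omega)-V(a).
\]
The same argument applies when $\omega\le a\le\omega_*$.

The function $X$ of Lemma~\ref{lem:progress} therefore satisfies the hypothesis of Lemma~\ref{lem:scalar}, with $\alpha=\ip{\hg_{k+1}}{x_{k+1}}$ and $Y=-\ip{\hg_{k+1}}{w_k(\cdot)}$. It has mean zero by the choice of $x_{k+1}$. The two lemmas give $Z_{k+1}\le e^{-\kappa}Z_k$, and so
\[
Z_n\le e^{-\kappa n}Z_0\le\frac{e^{-\kappa n}}{d_0\sqrt\kappa}.
\]

Now suppose that $\mu_n(u)>0$, and put $t=R/\mu_n(u)$. We may assume that $t^2\le n$. By \eqref{eq:compare},
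\[
Z_n\ge\frac1R\int_t^{t+1/\sqrt n}e^{-\kappa v^2}\,dv\ge\frac{e^{-\kappa(t^2+3)}}{R\sqrt n}.
\]
Comparing the two bounds gives $t^2\ge n-3-\kappa^{-1}\log\big(R\sqrt{n/\kappa}/d_0\big)$, as required.
\end{proof}

In the trimmed variant, the values of $X$ that are too negative eliminate all of the removed mass, so log-concavity is not needed.

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
Let $Z_k=\sum_{\omega\in\Omega}e^{-\kappa\Psi_k(\omega)}\mathbf 1\{\Psi_k(\omega)\le n\}$. On the support of $P_k$ we have $\|w_k(\omega)\|\le\sqrt n$. Let $\omega^\circ$ be the largest point in the support of $P_k'$, so that the removed mass lies at points $\omega\ge\omega^\circ$. Put $\alpha=\ip{\hg_{k+1}}{x_{k+1}}$, and let $X$ be as in Lemma~\ref{lem:progress}.

If $\alpha\omega^\circ<-2\sqrt n$, then $X<-\sqrt n$ on the removed mass. There $\Psi_{k+1}>n$, so $Z_{k+1}\le(1-\kappa)Z_k$.

Otherwise $X\ge-3\sqrt n=-1/(4\kappa)$ on the support of $P_k'$, and $X$ has mean zero under $P_k'$. Lemmas~\ref{lem:progress} and~\ref{lem:elem}(ii) give $Z_{k+1}\le\big((1-\kappa)e^{-\kappa}+\kappa\big)Z_k$.

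In both cases $Z_{k+1}\le e^{-\kappa+2\kappa^2}Z_k$. Since $Z_0=|\Omega|$, at termination every $\omega\in\Omega$ satisfies
\[
\Psi_n(\omega)\ge n-2\kappa n-\kappa^{-1}\log|\Omega|\ge n-C\sqrt n\,\log\big(2n\log(e\rho)\big).
\]
This includes the points at which $\Psi_n>n$, and hence the case of an early stop.

Suppose that $\mu=\mu_n(u)>0$, and put $t=\max\{1,\|u\|\}/\mu$. We may assume that $t^2\le n$, so $1/\mu\le\sqrt n$. Since $x_1=0$, we also have $\mu\le\|u\|\le\rho$. Thus $\Omega$ contains a point $\omega\in[1/\mu,(1+1/n)/\mu]$. At this point \eqref{eq:compare} gives $\Psi_n(\omega)\le(1+1/n)^2t^2\le t^2+3$, which completes the proof.
\end{proof}

\subsection{Lower Bound}

We build the function as a maximum of convex pieces, adding them while the method runs.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Treat the output as query number $n+1$. Set
\[
M=n+2-q,\qquad\delta=\frac1{20(n+2)^2},\qquad\theta=2\delta\sqrt M,\qquad
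r_j=\frac{(3/\delta^2)^{j-1}}{(1+\theta)\sqrt M}\quad(j\ge1).
\]
Start with the single piece $z\mapsto\ip{e_0}z$, where $e_0$ is a unit vector. Each later piece uses a new unit vector $e$ that is orthogonal to all earlier such vectors and to all queries so far, including the current one. Dimension $2n+3$ suffices for this.

\emph{The oracle.} Begin in phase $j=1$, and process a query $x$ as follows.
\begin{itemize}
\item If $\|x\|\ge3r_j/\delta$, call the query \emph{far} and add the piece $z\mapsto\ip ez+\delta\|z\|-2r_j$.
\item Otherwise call it \emph{near}, add nothing, and move to phase $j+1$.
\end{itemize}
Stop applying these rules once there have been $q$ near queries in total, or $q$ far queries in the current phase. This takes at most $q^2\le n$ queries. Let $J\le q+1$ be the phase at that time. For each remaining query, which we call \emph{late}, add the piece $z\mapsto\ip ez-\delta r_J$.

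Each query is answered with the value and a subgradient of the current maximum, both divided by $1+\delta$. A repeated query receives its earlier answer. Let $F$ be the maximum of all pieces and of the constant $-r_J$. Then $f=F/(1+\delta)$ is convex and $1$-Lipschitz.

\emph{Consistency.} Fix a query $x$, and let $v$ be the value of the maximum when $x$ was answered. We show that $v\ge-\delta r_J$ and that every later piece is at most $v$ at $x$. Late pieces added after $x$ equal $-\delta r_J$ at $x$, and later far pieces of phase $j$ equal $\delta\|x\|-2r_j$.
\begin{itemize}
\item If $x$ is far in phase $i$, then $v\ge\delta\|x\|-2r_i>0$. Later far pieces have $j\ge i$, so they are at most $v$.
\item If $x$ is near in phase $i$, the initial piece gives $v\ge-\|x\|\ge-\delta r_{i+1}\ge-\delta r_J$. Later far pieces have $j>i$, so they are at most $3r_i-2r_j\le-r_j\le v$.
\item If $x$ is late, its own piece gives $v\ge-\delta r_J$, and no far piece is added afterwards.
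\end{itemize}
Thus $F(x)=v$, and $F$ dominates the maximum that was used to answer $x$. All answers are therefore valid for $f$. In particular $F(\hat x)\ge-\delta r_J$.

\emph{The minimizer.} Let $E$ be the set of unit vectors of all pieces except the far pieces of phase $J$. At least $q$ queries contributed no vector to $E$, so $|E|\le M$. Put
\[
u=-(1+\theta)r_J\sum_{e\in E}e,\qquad D=(1+\theta)r_J\sqrt M=(3/\delta^2)^{J-1}.
\]
Then $\|u\|\le D$. Since $3/\delta^2\le(n+2)^{11}$ and $J-1\le q$, we have $D\in[1,\rho]$. Also $\delta\|u\|\le\theta r_J$, because $\theta\le1$.

At $u$, a piece whose vector lies in $E$ is at most $-(1+\theta)r_J+\delta\|u\|\le-r_J$. Every other piece equals $\delta\|u\|-2r_J\le-r_J$. Hence $F(u)=-r_J$, and $u$ is a minimizer. It follows that
\[
f(\hat x)-f_*\ge\frac{(1-\delta)r_J}{1+\delta}=\frac{1-\delta}{(1+\delta)(1+\theta)}\cdot\frac D{\sqrt M}.
\]
Finally,
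\[
\frac{(1+\delta)(1+\theta)}{1-\delta}\le1+6\delta\sqrt M\le1+\frac{0.3}M\le\sqrt{1+\frac1M},
\]
so $f(\hat x)-f_*\ge D/\sqrt{M+1}=D/\sqrt{n+3-q}$.
\end{proof}

\end{document}
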